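# Greedy slice selection in tensor extended Kaczmarz methods: a condition-number-free rate with a doubly exponential constant

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study greedy tensor extended Kaczmarz methods for t-product least squares problems with no assumption on the condition number. The coefficient tensor has $l$ normalized lateral slices and tubal rank at most $r$. If the greedy step uses one lateral slice, or a damped block, the auxiliary sequence reaches the least squares residual at the rate $k^{-1/2}$ and the iterates stay bounded, uniformly in the tube length $n$ and the singular values. The exponent previously available was $0.182$. For the rule that picks one best slice, the best constant valid for all $n$ is $l^{\Theta(2^r)}$. It is at most $l^{O(r)}$ for matrices, and at most $l$ in mean square for uniform random selection. The undamped almost-maximal block step, with any threshold below one, admits no uniform rate at all.

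**Keywords** T-product · Extended Kaczmarz method · Greedy selection · Remotest projections · Ill-conditioned problems

**Mathematics Subject Classification (2010)** 65F10 · 65F20 · 41A25

## 1 Introduction

The subject of this paper is the possibly inconsistent system

$$\mathscr A*\mathscr X=\mathscr B,\tag{1}$$

where $\mathscr A\in\mathbb C^{m\times l\times n}$, $\mathscr B\in\mathbb C^{m\times p\times n}$ and $*$ is the t-product [2]. We write $\mathscr X_*=\mathscr A^\dagger*\mathscr B$ for the minimum-norm least squares solution and $\mathscr Z_*=\mathscr B-\mathscr A*\mathscr X_*$ for its residual. In image restoration the tubes are long and the smallest singular value can be tiny. One therefore wants error bounds that depend on neither.

For a matrix system, the randomized extended Kaczmarz method [4] combines the randomized Kaczmarz iteration [3] with a second sequence:

$$z^{k+1}=z^k-A_{:j}A_{:j}^\dagger z^k,\qquad x^{k+1}=x^k-A_{i:}^\dagger\,(A_{i:}x^k-b_i+z_i^{k+1}).$$

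The first update is coordinate descent for the least squares problem [5]. Ma and Molitor [6] carried the Kaczmarz method over to the t-product. Huang and Zhong [1] did the same for the extended method. They also proposed a greedy version, TREGBK, in which the lateral slices are chosen by the almost-maximal residual rule of [7]. Later work on tensor extended methods includes [8, 9]. The rates stated in [1] involve smallest singular values, so they do not tell us whether greedy selection is safe on ill-conditioned problems.

For other selection rules the answer is known. Random selection [10] and cyclic selection [11] both give $\|z^k-z_*\|=O(k^{-1/2})$, with no condition number. Greedy selection is an instance of the pure greedy algorithm. There the exponent is at least $1/6$ [12], and in fact at least $0.182$ [13], which is sharp for general dictionaries [14]. Borodin and Kopecká [15] obtained the exponent $1/2$ for two subspaces. They asked whether the general bound can be improved for three or more [15, Problem 2]. We know of no better uniform bound for (1).

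In the Fourier domain, (1) splits into $n$ matrix problems. A greedy method picks one index for all of them, so an individual frequency can be served in an order that is far from greedy for it. We determine what this coupling costs for tensors with normalized lateral slices and tubal rank at most $r$.

- It costs nothing in the exponent. Single-slice and damped greedy steps converge at the rate $k^{-1/2}$, uniformly in $n$ (Theorem 1). The proof also settles the question of [15] for subspaces that split into fibers of bounded dimension (Corollary 2).
- It costs a second exponential in the constant. For the rule that picks one best slice, the constant grows exponentially with $n$ and saturates at $l^{\Theta(2^r)}$. The iterates $\mathscr X^k$ can overshoot by a factor of the same form (Theorem 2 and Corollary 1).

The undamped block step of TREGBK behaves worse. For every threshold below one it has no uniform rate, already for $3\times3$ matrices (Example 4.1).

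Section 2 fixes the notation. Section 3 describes the methods and states the theorems. Section 4 compares them with other rules through examples, and Sect. 5 concludes. The two main proofs are in the appendix.

## 2 Preliminary

We omit the symbol $*$ and write $[l]=\{1,\dots,l\}$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Horizontal and lateral slices are denoted by $\mathscr A_{i::}$ and $\mathscr A_{:j:}$.

For a frequency $\omega\in[n]$, let $A_\omega$ be the $\omega$th frontal slice of $\mathrm{fft}(\mathscr A,[\,],3)$. For $\mathscr B,\mathscr X,\mathscr Z$ we define $B_\omega,X_\omega,Z_\omega$ in the same way, with an additional factor $n^{-1/2}$. Then

$$(\mathscr A\mathscr X)_\omega=A_\omega X_\omega,\qquad \|\mathscr X\|^2=\sum_\omega\|X_\omega\|^2,\qquad \|\mathscr A\|_2:=\|\mathrm{bcirc}(\mathscr A)\|_2=\max_\omega\|A_\omega\|_2 .$$

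Adjoints and Moore–Penrose inverses act frequency by frequency. Every family of $n$ matrices $A_\omega$ of the same size comes from a complex tensor.

**Definition 1** The *tubal rank* of $\mathscr A$ is $\max_\omega\operatorname{rank}A_\omega$. It is at most $\min\{m,l\}$.

**Definition 2** The tensor $\mathscr A$ is *normalized* if every column of every $A_\omega$ has norm $0$ or $1$.

Any tensor can be normalized by multiplying each lateral slice by an invertible tube. This rescales the unknown and leaves the projectors $\mathscr A_{:j:}\mathscr A_{:j:}^\dagger$ unchanged. A normalized tensor satisfies $\mathscr A_{:j:}^\dagger=\mathscr A_{:j:}^*$ and $\|\mathscr A\|_2^2\le l$.

## 3 The greedy tensor extended Kaczmarz method

Given a threshold $\delta\in(0,1]$, the almost-maximal set is

$$\tau_k=\Big\{j\in[l]\ :\ \|\mathscr A_{:j:}^*\mathscr Z^k\|^2\ge\delta\max_{j'\in[l]}\|\mathscr A_{:j':}^*\mathscr Z^k\|^2\Big\}.\tag{2}$$

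This is rule (4) of [1], written with the adjoint that the dimensions require. TREGBK subtracts $\mathscr A_{:\tau_k:}\mathscr A_{:\tau_k:}^\dagger\mathscr Z^k$ from $\mathscr Z^k$. In view of Example 4.1, we analyze the two variants in Algorithm 1: a single-slice step (S) and a damped block step (D).

---

**Algorithm 1** Greedy tensor extended Kaczmarz algorithm.

**Require:** a normalized $\mathscr A$, the tensor $\mathscr B$, $\delta\in(0,1]$, and a partition $\{I_i\}$ of $[m]$ with probabilities $\pi_i$.

1. Set $\mathscr X^0=0$ and $\mathscr Z^0=\mathscr B$. For $k=0,1,2,\dots$, repeat steps 2–4.
2. Compute $\tau=\tau_k$ from (2).
3. Perform one of the following column steps.
   - (S) Take any $j\in\tau$ and set $\mathscr Z^{k+1}=\mathscr Z^k-\mathscr A_{:j:}\mathscr A_{:j:}^*\mathscr Z^k$.
   - (D) Set $\mathscr Z^{k+1}=\mathscr Z^k-\mathscr A_{:\tau:}(\mathscr I+\mathscr A_{:\tau:}^*\mathscr A_{:\tau:})^{-1}\mathscr A_{:\tau:}^*\mathscr Z^k$.
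4. Independently of all earlier choices, draw $I=I_i$ with probability $\pi_i$ and set $\mathscr X^{k+1}=\mathscr X^k-\mathscr A_{I::}^\dagger(\mathscr A_{I::}\mathscr X^k-\mathscr B_{I::}+\mathscr Z^{k+1}_{I::})$.

---

**Theorem 1** *Let $\mathscr A$ be normalized, with tubal rank at most $r$, where $r\ge1$. Put*

$$\Gamma=(2l/\delta)^{27\min\{rn,\,2^r\}}.$$

*Every run of Algorithm 1 satisfies*

$$\sum_{k\ge0}\|\mathscr Z^k-\mathscr Z_*\|^2\le\Gamma^2\|\mathscr X_*\|^2,\qquad \|\mathscr Z^k-\mathscr Z_*\|\le\frac{\Gamma\|\mathscr X_*\|}{\sqrt{k+1}},\qquad \|\mathscr X^k-\mathscr X_*\|\le2\Gamma\|\mathscr X_*\|.\tag{3}$$

*If $\|\mathscr A_{I_i::}\|_2^2\le\nu\pi_i$ for all $i$, then the average $\bar{\mathscr X}^k=\frac1k\sum_{i<k}\mathscr X^i$ satisfies*

$$\mathbb E\|\mathscr A(\bar{\mathscr X}^k-\mathscr X_*)\|^2\le\frac{2(\nu+1)\Gamma^2\|\mathscr X_*\|^2}{k}.\tag{4}$$

With uniform row probabilities, one can take $\nu$ to be $l$ times the number of row blocks. The proof rests on an inequality for a single frequency that holds for an arbitrary order of the columns (Lemma 1). Each singular value costs one square root in that inequality, which produces the exponent $2^r$. The next theorem shows that this loss really occurs.

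**Theorem 2** *Let $100\le r\le l$, let $G$ be an integer with $1\le G<2^{r-85}$, and let $n\ge Gl^2$. There is an inconsistent system (1), with a normalized $\mathscr A\in\mathbb C^{r\times l\times n}$, $p=1$ and $\mathscr X_*\ne0$, that has the following property. For every fixed sequence of indices allowed by step (S) with $\delta=1$, there is a $k\ge1$ such that*

$$\sqrt k\,\|\mathscr Z^k-\mathscr Z_*\|\ge\tfrac1{20}\,l^{G/4}\|\mathscr X_*\|.\tag{5}$$

*For any row partition with $\pi_i=\|\mathscr A_{I_i::}\|^2/\|\mathscr A\|^2$, the same $k$ satisfies, with probability at least $1/2$,*

$$\|\mathscr X^k-\mathscr X_*\|\ge\tfrac1{20}\,l^{G/4}\|\mathscr X_*\|.\tag{6}$$

In the construction, the frequencies form generations. One generation has a large error and dictates the selection. This forces an order under which the tiny error of the next generation grows through repeated square roots. That generation then takes control.

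Long alternations between nearly equal subspaces, at widely separated scales, also underlie the examples of divergent products of projections [17]. Two planes compete for the selection in [15, Theorem 5], and coefficient growth under greedy steps underlies the lower bounds of [14, 16]. The new ingredients here are the square-root amplification and its feedback between frequencies.

Let $\Gamma_{\rm opt}(l,r,n)$ be the smallest constant for which the second inequality in (3) always holds for step (S) with $\delta=1$. Here $m$, $p$, $\mathscr B$ and the normalized tensor of tubal rank at most $r$ are arbitrary.

**Corollary 1** *There is an absolute constant $c>0$ such that, for $l\ge2$, $1\le r\le l$ and $n\ge1$,*

$$l^{\,c\min\{n/l^2,\ 2^r\}}\le\Gamma_{\rm opt}(l,r,n)\le l^{\,54\min\{rn,\ 2^r\}}.$$

*In particular, $\sup_n\Gamma_{\rm opt}(l,r,n)=l^{\Theta(2^r)}$.*

*Proof* The upper bound is Theorem 1 with $2l\le l^2$. For the lower bound put $\mu=\min\{n/l^2,2^r\}$. If $\mu\ge2^{100}$, Theorem 2 with $G=\lfloor2^{-86}\mu\rfloor$ gives $\Gamma_{\rm opt}\ge l^{G/8}$. Otherwise take $A_\omega=(1,\dots,1)$ and $k=0$, which gives $\Gamma_{\rm opt}\ge\sqrt l$. Thus $c=2^{-101}$ works. ∎

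The upper bound also holds for a continuum of frequencies. This covers, for example, translation-invariant subspaces of $\ell^2(\mathbb Z^d;\mathbb C^r)$.

**Corollary 2** *Let $l\ge2$. Let $Q_1,\dots,Q_l$ act on $L^2(\Omega;\mathbb C^r)$ as multiplication by measurable families $Q_j(\omega)$ of orthogonal projections. Let $z_0=y_1+\dots+y_l$ with $y_j\in\operatorname{ran}Q_j$, and let $z_{k+1}=z_k-Q_jz_k$ with $j$ maximizing $\|Q_jz_k\|$. Then*

$$\sum_{k\ge0}\|z_k\|^2\le l^{54\cdot2^r}\sum_j\|y_j\|^2,\qquad\text{and hence}\qquad\|z_k\|=o(k^{-1/2}).$$

The exponent $1/2$ cannot be increased when $r\ge2$, since the example in [15, Theorem 3] is a direct sum of planes.

## 4 Examples

The following examples are exact calculations. They compare Algorithm 1 with three other column steps.

**Example 4.1 (The undamped block)** Fix $\delta\in(0,1)$ and $k\ge2$. We exhibit a normalized $3\times3$ system on which TREGBK has

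$$\|z^k-z_*\|\ge\tfrac15\sqrt\delta\,\|x_*\|.$$

Since $k$ is arbitrary, no uniform bound tending to zero is possible.

Let $u_1,u_2,u_3$ be the standard basis and put $c=\sqrt\delta/2$. Take the columns and right-hand side

$$a_1=u_1,\qquad a_2=\frac{u_1+\varepsilon(u_2+u_3)}{\sqrt{1+2\varepsilon^2}},\qquad a_3=u_2,\qquad b=a_1+ca_3 .$$

Then $z_*=0$ and $\|x_*\|^2=1+c^2\le5/4$. The initial scores in (2) are $1$, $1+O(\varepsilon)$ and $\delta/4$. For small $\varepsilon$ this gives $\tau_0=\{1,2\}$ and $z^1=\frac c2(u_2-u_3)$. Next, $\tau_1=\{3\}$ and $z^2=-\frac c2u_3$.

Suppose that $z=(O(\varepsilon),O(\varepsilon^2),-c/2+O(\varepsilon^2))$ is orthogonal to one of $a_1,a_2$. Its inner product with the other has modulus $c\varepsilon/2+O(\varepsilon^3)$, while $\langle a_3,z\rangle=O(\varepsilon^2)$. So only that other column is selected, and the next iterate has the same form. By induction, $\|z^k\|\to c/2$ as $\varepsilon\to0$, which proves the claim.

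**Example 4.2 (Random selection)** Use the update in (S) with $j$ uniform on $[l]$. Write $\mathscr Z^k-\mathscr Z_*=\mathscr Ae^k$, where $e^0=\mathscr X_*$ and each step subtracts $\mathscr A_{:j:}^*\mathscr Z^k$ from the $j$th horizontal slice of $e^k$. One step lowers the conditional expectation of $\|e^k\|^2+\|\mathscr Ae^k\|^2$ by exactly $\frac2l\|\mathscr Ae^k\|^2$. This standard argument [10] gives

$$(k+1)\,\mathbb E\|\mathscr Z^k-\mathscr Z_*\|^2\le\tfrac12l(l+1)\|\mathscr X_*\|^2\le l^2\|\mathscr X_*\|^2.$$

**Example 4.3 (One index per frequency)** Let each frequency choose its own best column. Apply Theorem 1 with $n=1$ to each frequency and add the squares. This gives (3) with the constant $(2l)^{27r}$, for every $n$. The second exponential in Corollary 1 is therefore caused by sharing the index.

## 5 Conclusion

For normalized tensors, single-slice and damped greedy steps have the same condition-number-free exponent as random selection, uniformly in the tube length. For the rule that picks one best slice, the best uniform constant is $l^{\Theta(2^r)}$. The undamped almost-maximal block with $\delta<1$ has no uniform rate.

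These are worst-case statements. The tensors in Theorem 2 are extremely ill-conditioned, and the numerical constants have not been optimized. The results do not conflict with the speedups observed in [1]. They show that greedy selection cannot match the uniform guarantee of random selection.

## Appendix

### The Proof of Theorem 1

We begin with a single matrix $A$ such that $\|A\|_2^2\le\kappa$, where $\kappa\ge2$. Let $e_0,e_1,\dots$ be vectors or matrices, put $E_k=\|Ae_k\|^2$, and consider the conditions

$$\|e_{k+1}-e_k\|^2\le E_k-E_{k+1},\tag{H1}$$

$$\|A^*Ae_k\|^2\le\kappa\,(E_k-E_{k+1}).\tag{H2}$$

Call $1,2,4,\dots$ *dyadic*, and fix a dyadic horizon $K$. For dyadic $k$, put $a(k)=\sqrt{kE_k}$ if $k<K$, and $a(k)=0$ otherwise. Define

$$M(1)=\|e_0\|+\sqrt{E_0},\qquad M(2k)=M(k)+a(k),\qquad M=M(K),$$

$$L_k=\|e_0\|+\sum_{i<k}\|e_{i+1}-e_i\|,\qquad R^2=\sum_{k<K}(k+1)\|A^*Ae_k\|^2 .$$

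The sum defining $R^2$ runs over all integers $0\le k<K$.

Under (H1), $E_k$ is nonincreasing, and so is $a(k)/\sqrt k$. The Cauchy–Schwarz inequality gives $L_{2k}-L_k\le\sqrt{kE_k}$. Grouping the $E_i$ into dyadic blocks as well, we obtain

$$L_k\le M(k)\quad(k\le K\text{ dyadic}),\qquad\sum_{i<K}E_i\le M^2.\tag{7}$$

Let $\lambda_1\ge\dots\ge\lambda_{r'}$ be the nonzero eigenvalues of $A^*A$, and set $\lambda_0=\infty$ and $\lambda_{r'+1}=0$. Splitting the spectrum after $\lambda_i$ gives, for every $e$ and $0\le i\le r'$,

$$\|Ae\|\le\lambda_i^{-1/2}\|A^*Ae\|+\lambda_{i+1}^{1/2}\|e\|.\tag{8}$$

**Lemma 1** *If (H1) holds and $\operatorname{rank}A\le r$, then*

$$M\le\frac R{2\sqrt\kappa}+\kappa^{26\cdot2^r}\|e_0\|.$$

*Proof* We may assume $e_0\ne0$. For dyadic $k<K$, some integer $k'\le k$ has $\|A^*Ae_{k'}\|\le\sqrt2R/k$. Apply (8) to $e_{k'}$, and use $E_k\le E_{k'}$ and $\|e_{k'}\|\le M(k)$. This gives

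$$a(k)\le\frac{\sqrt2R}{\sqrt{\lambda_ik}}+\sqrt{\lambda_{i+1}k}\;M(k).\tag{9}$$

For $k\ge K$, (9) is trivial.

We construct dyadic times $T_0,\dots,T_{r'}$ and estimate

$$U_i=M(T_i)+\frac R{\sqrt{\lambda_iT_i}}.$$

Take $T_0=1$, so that $U_0\le2\sqrt\kappa\|e_0\|$.

Suppose that $T_i$ is given and $i<r'$. Put $\lambda=\lambda_{i+1}$, and let $T$ be the least dyadic number with $T\ge\max\{T_i,1/\lambda\}$. Over the dyadic $k\in[T_i,T)$, the numbers $\sqrt{\lambda k}$ sum to at most $3.5$. The first terms on the right of (9) sum to at most $5R/\sqrt{\lambda_iT_i}$. Iterating (9) therefore gives

$$M(T)\le5e^{3.5}U_i\le170U_i.$$

Since $\sqrt{T_i}/T\le\sqrt\lambda$, inequality (9) at $k=T$ gives $a(T)/\sqrt T\le172\sqrt\lambda\,U_i$. Now $M(k)$ is nondecreasing and $a(k)/\sqrt k$ is nonincreasing. Hence every dyadic $k$ satisfies

$$M(k)\le170U_i+420U_i\sqrt{\lambda k}.$$

Let $T_{i+1}$ be the least dyadic number with $\lambda T_{i+1}\ge R/U_i$. Then $\lambda T_{i+1}\le\max\{\kappa,2R/U_i\}$, and so

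$$U_{i+1}\le600\big(\sqrt\kappa\,U_i+\sqrt{U_iR}\big).\tag{10}$$

Put

$$b=1200\sqrt\kappa,\qquad\eta=(10b^2\sqrt\kappa)^{-1},\qquad V=R+\eta^{-2^r}U_0 .$$

We claim that $U_i\le b^2\eta^{2^{r-i}}V$ for $0\le i\le r'$. This holds for $i=0$. If it holds for $i$, then $U_i\le V$. Since also $R\le V$, (10) gives $U_{i+1}\le b\sqrt{U_iV}$, which is the claim for $i+1$.

Finally, sum (9) with $i=r'$ over the dyadic $k\ge T_{r'}$. We get

$$M\le5U_{r'}\le5b^2\eta V=\frac V{2\sqrt\kappa}.$$

The lemma follows because $\eta^{-1}\le2^{24}\kappa^{3/2}\le\kappa^{26}$. ∎

**Lemma 2** *If (H1) and (H2) hold and $\operatorname{rank}A\le r$ with $r\ge1$, then $M\le\kappa^{25r}\|e_0\|$.*

*Proof* Let $k$ be dyadic with $2k<K$. By (H2), some integer $k'\in[k,2k)$ has $\|A^*Ae_{k'}\|^2\le\kappa E_k/k$. Apply (8) to $e_{k'}$, choosing $i$ with $\lambda_i\ge1/k>\lambda_{i+1}$. This gives

$$a(2k)\le\sqrt{\frac{2\kappa}{k\lambda_i}}\;a(k)+\sqrt{2k\lambda_{i+1}}\;M(2k).$$

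We also have $a(2k)\le\sqrt2a(k)$ and $a(k)\le M(2k)$. Therefore

$$M(4k)\le M(2k)\Big(1+\sqrt2\sum_{j=1}^{r'}\min\Big\{1,\ \sqrt{\kappa k\lambda_j},\ \sqrt{\kappa/(k\lambda_j)}\Big\}\Big).$$

For each $j$, the minimum sums over all dyadic $k$ to at most $2\log_2\kappa+9\le11\log_2\kappa$. Thus $M\le\kappa^{23r}M(2)$. Finally, $M(2)\le(1+2\sqrt\kappa)\|e_0\|\le\kappa^2\|e_0\|$. ∎

*Proof of Theorem 1* Put $\kappa=2l/\delta$. Each column step subtracts a tensor $\mathscr A\mathscr D^k$, where $\mathscr D^k$ is the coefficient displayed in (S) or (D), padded with zeros. Set $\mathscr W^k=\sum_{i<k}\mathscr D^i$ and $e_k=\mathscr X_*-\mathscr W^k$. Then

$$\mathscr Z^k=\mathscr B-\mathscr A\mathscr W^k=\mathscr Z_*+\mathscr Ae_k,\qquad\mathscr A^*\mathscr Z_*=0 .$$

We first check that (H1) holds in each frequency, and that (H2) holds for the block diagonal matrix $\operatorname{diag}(A_\omega)$.

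- For (S), (H1) is an equality. The total decrease is $\|\mathscr A_{:j:}^*\mathscr Z^k\|^2\ge\frac\delta l\|\mathscr A^*\mathscr Z^k\|^2$.
- For (D), in each frequency the coefficient minimizes $\|Z^k_\omega-A_\omega D\|^2+\|D\|^2$ over all $D$ supported on $\tau_k$. Comparison with $D=0$ gives (H1). Comparison with half the step (S) on a best slice shows that the total decrease is at least $\frac1{2l}\|\mathscr A^*\mathscr Z^k\|^2$.

Let $M_\omega$ and $R_\omega$ be the quantities of Lemma 1 at frequency $\omega$. By (H2), summation by parts and (7),

$$\sum_\omega R_\omega^2\le\kappa\sum_{k<K}(k+1)\big(\|\mathscr Ae_k\|^2-\|\mathscr Ae_{k+1}\|^2\big)\le\kappa\sum_{k<K}\|\mathscr Ae_k\|^2\le\kappa\sum_\omega M_\omega^2 .$$

Take the $\ell^2$ norm over $\omega$ in Lemma 1. The first term on the right is at most half the left side, so

$$\Big(\sum_\omega M_\omega^2\Big)^{1/2}\le2\kappa^{26\cdot2^r}\|\mathscr X_*\|\le\kappa^{27\cdot2^r}\|\mathscr X_*\|.\tag{11}$$

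Alternatively, Lemma 2 applies to $\operatorname{diag}(A_\omega)$, whose rank is at most $rn$. Use (7), together with Minkowski's inequality in the second case, and let $K\to\infty$. The better of the two bounds gives

$$\sum_{k\ge0}\|\mathscr Ae_k\|^2\le\Gamma^2\|\mathscr X_*\|^2,\qquad\sum_\omega L_{\infty,\omega}^2\le\Gamma^2\|\mathscr X_*\|^2.\tag{12}$$

Since $\|\mathscr Ae_k\|$ is nonincreasing, the first two inequalities in (3) follow.

The row step reads $\mathscr X^{k+1}=\mathscr X^k-\mathscr P_I(\mathscr X^k-\mathscr W^{k+1})$, where $\mathscr P_I=\mathscr A_{I::}^\dagger\mathscr A_{I::}$ is an orthogonal projector in each frequency. Pythagoras' theorem and induction on $k$ give

$$\|X^k_\omega-W^k_\omega\|^2+\sum_{i<k}\|X^{i+1}_\omega-X^i_\omega\|^2\le\Big(\sum_{i<k}\|D^i_\omega\|\Big)^2\le L_{\infty,\omega}^2.\tag{13}$$

As $\|e_{k,\omega}\|\le L_{\infty,\omega}$, this proves the third inequality in (3).

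Conditionally on everything before the row draw, the expectation of $\|\mathscr X^{k+1}-\mathscr X^k\|^2$ is

$$\sum_i\pi_i\|\mathscr P_{I_i}(\mathscr X^k-\mathscr W^{k+1})\|^2\ge\nu^{-1}\|\mathscr A(\mathscr X^k-\mathscr W^{k+1})\|^2 .$$

Together with (12) and (13), this gives

$$\sum_{k\ge0}\mathbb E\|\mathscr A(\mathscr X^k-\mathscr X_*)\|^2\le2(\nu+1)\Gamma^2\|\mathscr X_*\|^2.$$

Convexity yields (4). ∎

*Proof of Corollary 2* Take $A_\omega=[Q_1(\omega)\ \cdots\ Q_l(\omega)]$, $e_0=(y_1,\dots,y_l)$ and $\kappa=l$. Each step subtracts $Q_jz_k$ from the $j$th block of $e_k$. Then (H1) holds pointwise and (H2) holds after integration. For fixed $K$, $M_\omega$ is at most a constant times $\|e_0(\omega)\|$, so it is square integrable. The derivation of (11) now applies with integrals in place of sums over $\omega$. Use (7) and let $K\to\infty$. The last assertion holds because $\|z_k\|$ is nonincreasing. ∎

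### The Proof of Theorem 2

Label the columns $0,\dots,l-1$. Let $u_j$ be the standard basis of $\mathbb R^l$, and let $\mathbf 1$ be the all-ones vector. We first show that the greedy method follows any finite schedule of a certain kind. Then we construct a schedule with large amplification.

**Schedules.** A *schedule* consists of initial vectors $e^0_\omega\in\mathbb R^l$ orthogonal to $\mathbf 1$, and stages $s=1,\dots,S$. Stage $s$ has an ordered pair of columns $(j_s^+,j_s^-)$, a set $\Omega_s$ of active frequencies, and vectors $y_{s\omega}\in\mathbb R^l$ that vanish for $\omega\notin\Omega_s$. We put $y_{0\omega}=\mathbf 1$ and define recursively

$$\xi^s_\omega=\langle y_{s\omega},e^{s-1}_\omega\rangle,\qquad e^s_\omega=e^{s-1}_\omega-\tfrac12\xi^s_\omega\,(u_{j_s^+}-u_{j_s^-}).\tag{14}$$

Two conditions are required.

- **(C1)** For $\omega\in\Omega_s$, we have $y_{s\omega}(j_s^\pm)=\pm1$, and $y_{s'\omega}(j_s^+)=y_{s'\omega}(j_s^-)$ for all $s'<s$.
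- **(C2)** We have $\xi^s\neq0$, and $\|y_s(j)\circ\xi^s\|^2\le\frac18\|\xi^s\|^2$ for every $j\ne j_s^\pm$.

Here $y_s(j)\circ\xi$ denotes the vector $(y_{s\omega}(j)\,\xi_\omega)_\omega$.

For $\varepsilon>0$, let $\tilde A_\omega$ be the matrix with rows $\varepsilon^{s/2}y_{s\omega}^T$, $0\le s\le S$. Its squared column norms satisfy $1\le c_{j\omega}\le1+O(\varepsilon)$. Let $A_\omega$ be $\tilde A_\omega$ with normalized columns, and let $B_\omega=\tilde A_\omega e^0_\omega$.

Run step (S) with $\delta=1$. Then $Z^k_\omega=\tilde A_\omega e_\omega(k)$, where $e(0)=e^0$ and $e=e(k)$ evolves as follows. Let $g_{j\omega}$ be the $j$th entry of $\tilde A_\omega^T\tilde A_\omega e_\omega$, and put $g_j=(g_{j\omega})_\omega$. A step on column $j$ subtracts $d_\omega=g_{j\omega}/c_{j\omega}$ from the $j$th entry of each $e_\omega$. It has three properties:

- it makes $g_j$ zero;
- it lowers $\|\mathscr Z^k\|^2$ by an amount between $\|d\|^2$ and $(1+O(\varepsilon))\|d\|^2$;
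- by the greedy rule, $\|d\|\ge(1-O(\varepsilon))\max_i\|g_i\|$.

**Lemma 3** *Fix a schedule and let $\varepsilon\to0$. Uniformly over all ways of breaking ties, there is a time $k$ at which*

$$k\ge\tfrac13\varepsilon^{-S}\qquad\text{and}\qquad\big(\langle y_{S\omega},e_\omega(k)\rangle\big)_\omega=\tfrac12\xi^S+o(1).$$

*Proof* Put

$$H_s=\sum_{s'\le s}\varepsilon^{s'}\sum_\omega\langle y_{s'\omega},e_\omega\rangle^2 .$$

Let $k_0=0$, and let $k_s$ be the first time $k\ge k_{s-1}$ at which $H_s\le\varepsilon^{s+3/2}$. We show by induction that $k_s$ is finite and $e(k_s)=e^s+o(1)$. At time $0$ we have $e=e^0$ and $H_0=0$.

Assume the claim for $s-1$. Write

$$\lambda=\varepsilon^s,\qquad j^\pm=j_s^\pm,\qquad\xi=(\langle y_{s\omega},e_\omega\rangle)_\omega,\qquad F=\lambda\|\xi\|.$$

At time $k_{s-1}$ we have $H_{s-1}=o(\lambda)$ and $\xi=\xi^s+o(1)$. The total squared residual is $O(\lambda)$. Hence all later steps together satisfy $\sum\|d\|^2\le C_1\lambda$ for some constant $C_1$.

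Fix $0<\eta\le\|\xi^s\|/2$. The *first phase* starts at $k_{s-1}$ and continues while

$$\|\xi\|>\eta\qquad\text{and}\qquad\|y_s(j)\circ\xi\|\le\tfrac25\|\xi\|\quad(j\ne j^\pm).\tag{15}$$

Implied constants for this phase may depend on $\eta$.

*Length of the first phase.* During the first $\lfloor4C_1/(\eta^2\lambda)\rfloor+1$ steps, the path of $e$ has length $O(1)$, by the Cauchy–Schwarz inequality. So the rows with index $s'>s$ contribute $O(\varepsilon\lambda)$ to $g$. By (C1),

$$g_{j^+\omega}-g_{j^-\omega}=2\lambda\xi_\omega+O(\varepsilon\lambda)\qquad(\omega\in\Omega_s).\tag{16}$$

Each of these steps that belongs to the phase therefore has $\|d\|\ge(1-o(1))F\ge\eta\lambda/2$. The bound $\sum\|d\|^2\le C_1\lambda$ then forces the phase to end within this range. Thus the phase has $O(1/\lambda)$ steps. Moreover, a step that directly follows a step on $j^+$ or $j^-$ has $\|d\|\ge(2-o(1))F$, because one of the two terms on the left of (16) is zero.

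*Energy balance.* For a step on column $j$, put

$$\psi=\|d\|^2-2\lambda\langle y_s(j)\circ\xi,\,d\rangle .$$

Subtract the changes in the rows with $s'\ge s$ from the total decrease of the squared residual. This shows that the step lowers $H_{s-1}$ by $\psi+O(\varepsilon)\|d\|^2$. Summing over the phase,

$$\sum\psi+H_{s-1}(\text{end of the phase})=o(\lambda).\tag{17}$$

Call a step *foreign* if it uses a column other than $j^\pm$. The other steps of the phase form maximal runs, in which $j^+$ and $j^-$ alternate. The first step of a run is an *opening* step, and its remaining steps are *regular*. Put $\bar d=2\lambda\,y_s(j)\circ\xi$ for regular steps and $\bar d=0$ for all others. We have the following estimates.

1. For a regular step, (16) gives $d_\omega=\bar d_\omega+O(\varepsilon\lambda)$ on $\Omega_s$, and $\bar d$ vanishes off $\Omega_s$. Hence $\psi=\langle d,d-\bar d\rangle=\|d-\bar d\|^2+O(\varepsilon\lambda^2)$.
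2. For an opening step, $\psi\ge\|d\|^2-2F\|d\|\ge\frac1{10}\|d\|^2-\frac{10}9F^2$.
3. For a foreign step, (15) gives $\psi\ge\|d\|^2-\frac45F\|d\|\ge\frac1{10}\|d\|^2$.
4. For a foreign step directly after a run, $\|d\|\ge(2-o(1))F$ improves this to $\psi\ge\frac1{10}\|d\|^2+\frac32F^2$.

Pair each opening step with the foreign step that follows its run. At most one opening step is unpaired, and it loses only $O(\lambda^2)$. The value of $F^2$ can change between paired steps, but its total variation over the phase is $O(\lambda^2)$. Therefore

$$\sum\psi\ge\tfrac1{10}\sum\|d-\bar d\|^2-o(\lambda).$$

By (17), $\sum\|d-\bar d\|^2=o(\lambda)$, and $H_{s-1}=o(\lambda)$ at the end of the phase. Since there are $O(1/\lambda)$ steps,

$$\sum\|d-\bar d\|=o(1).\tag{18}$$

*State after the first phase.* In a regular step, the part $\bar d$ multiplies $\xi$ by $1-2\lambda$. Suppose the phase has $k'$ regular steps. By (18), it ends with

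$$\xi=(1-2\lambda)^{k'}\xi^s+o(1).\tag{19}$$

Since $1/\sqrt8<2/5$, (C2) shows that the second condition in (15) cannot fail while $\|\xi\|>\eta$. So the phase ends with $\|\xi\|\le\eta$.

By (18), $e-e^s$ is then within $o(1)$ of an array supported on the columns $j^\pm$ and the frequencies in $\Omega_s$. Also,

$$\langle\mathbf 1,e_\omega-e^s_\omega\rangle=o(1),\qquad\langle y_{s\omega},e_\omega-e_\omega^s\rangle=\xi_\omega.$$

These two relations determine the two remaining entries. Consequently

$$\|e-e^s\|\le\eta+o(1),\qquad H_s\le(\eta^2+o(1))\lambda.\tag{20}$$

*The second phase* runs from this point until $k_s$. Let $g'$ be the part of $g$ that comes from the rows with $s'\le s$. The matrix $\sum_{s'\le s}\varepsilon^{s'}y_{s'\omega}y_{s'\omega}^T$ dominates $\lambda\sum_{s'\le s}y_{s'\omega}y_{s'\omega}^T$ and has the same kernel. Hence $\|g'\|^2\ge c_1\lambda H_s$, where $c_1>0$ depends only on the schedule.

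Before $k_s$ we thus have $\|g'\|\ge\sqrt{c_1}\,\varepsilon^{3/4}\lambda$. As long as $\|e-e^s\|\le1$, we also have $\|g-g'\|=O(\varepsilon\lambda)$. So each step has $\|d\|\ge c_2\sqrt{\lambda H_s}$, with $c_2>0$ independent of $\eta$ and $\varepsilon$, and it lowers $H_s$ by at least $\|d\|^2/2$. It follows that $H_s$ decays geometrically and that

$$\|d\|\le\frac4{c_2\sqrt\lambda}\Big(\sqrt{H_s^{\rm old}}-\sqrt{H_s^{\rm new}}\Big).$$

By (20), the second phase has path length at most $4\eta/c_2+o(1)$. For small $\eta$ it therefore stays in $\|e-e^s\|\le1$, and

$$\|e(k_s)-e^s\|\le(1+4/c_2)\eta+o(1).$$

The time $k_s$ does not depend on $\eta$, so this completes the induction.

Finally, take $s=S$ and $\eta=\|\xi^S\|/2$, and let $k$ be the end of the first phase. Single steps have length $o(1)$, so (19) gives $(1-2\lambda)^{k'}\to1/2$. Thus $\xi=\frac12\xi^S+o(1)$ and $k\lambda\ge\frac12\ln2-o(1)>\frac13$. ∎

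**Parameters.** Put

$$q=r-82,\quad Q=q-3,\quad N=\lfloor l/2\rfloor-42,\quad\Lambda=l^{1/4},\quad\beta=\frac{\sqrt N}4,\quad\rho=\frac{(4/3)^{40}}{6\Lambda}.$$

Then $N\ge8$, $l\le81N$ and $G<2^Q$. Since $(4/3)^{40}>99400$,

$$\beta\rho\ge460\Lambda.\tag{21}$$

Define

$$D_h=2^{h-Q}\Lambda^{-2^{Q-h}}\quad(0\le h\le Q),\qquad\mu_h=D_h/D_{h-1}\quad(1\le h\le Q).$$

Then $D_Q=1/\Lambda$, $\mu_h\ge1$ and $\mu_hD_h=2^{h-Q+1}$.

Split the 80 columns $l-81,\dots,l-2$ into ordered pairs $(v_h,v_h')$, $1\le h\le40$. Choose $N+1$ disjoint ordered pairs among the columns $1,\dots,l-82$. For each $i\in[q]$, let $\mathcal P_i$ consist of $N$ of the latter pairs that do not contain $i$.

The frequencies are the triples $\omega=(t,i,P)$ with $0\le t\le G$, $i\in[q]$ and $P=(v,v')\in\mathcal P_i$. We call $t$ the *generation* of $\omega$ and

$$w=w_{t,i}=\Lambda^t2^{i-q}$$

its *weight*. The squared weights in generation $t$ sum to at most $\frac43N\Lambda^{2t}$. There are $(G+1)qN\le Gl^2$ such frequencies. Any remaining frequencies are never active and start at zero.

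For $\omega=(t,i,P)$, let $i_0=l-1$, and let $i_1<\dots<i_Q$ be the first $Q$ elements of $[q]\setminus\{i,v,v'\}$. The initial vectors are

$$e^0_\omega=\rho w\,(u_v-u_{v'})\quad(t=0),\qquad e^0_\omega=D_0w\,(u_{i_0}-u_0)\quad(t\ge1).$$

**The stages.** For $t=1,\dots,G$ in turn, we run $q$ driven stages followed by the boosting stages.

*Driven stages.* For $i'=1,\dots,q$ there is a stage with the pair $(i',0)$. It has two kinds of active frequencies.

- The *drivers* are the $N$ frequencies $(t-1,i',P)$. They have $y=u_{i'}-u_0+\beta u_v$.
- The *followers* are the frequencies of generation $t$ for which $i'=i_h$ for some $h\in[Q]$. They have $y=-\mathbf 1+2u_{i_h}-2\mu_hu_{i_{h-1}}$.

*Boosting stages.* For $h=1,\dots,40$ there is a stage with the pair $(v_h,v_h')$, in which all of generation $t$ is active. Then each pair $P$ that occurs in generation $t$ gets one stage, in which the frequencies $(t,i,P)$ are active. For these frequencies we write $(v_{41},v_{41}')=P$. In its $h$th boosting stage, $1\le h\le41$, a frequency has

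$$y=u_{v_h}-u_{v_h'}-\tfrac13\sigma_{h-1},\qquad\text{where}\quad\sigma_h=u_{i_Q}+\sum_{1\le h'\le h}(u_{v_{h'}}-u_{v'_{h'}}).$$

*The last stage.* Stage $S$ has the pair $(q,0)$, the drivers $(G,q,P)$, and no followers.

**Verification of (C1).** Every $y$ takes the values $1$ and $-1$ on the pair of its stage. Fix a frequency and a stage in which it is active. All earlier follower vectors of that frequency equal $-1$ on both columns of the pair. All its earlier boosting vectors vanish on both. This proves (C1).

**The trajectory.** Follow a frequency $(t,i,P)$ with $t\ge1$ and weight $w$ through (14).

1. Its $h$th stage as a follower has $\xi^s_\omega=-2D_hw$ and sets $e_\omega(i_h)=D_hw$. After these $Q$ stages, $\langle\sigma_0,e_\omega\rangle=w/\Lambda$.
2. After its $h$th boosting stage, $\langle\sigma_h,e_\omega\rangle=(4/3)^hw/\Lambda$.
3. The last boosting stage sets $e_\omega(v)=\rho w$. At this point $e_\omega(i)=0$ and $e_\omega(0)=-w\sum_{h=0}^QD_h$.

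Generation $0$ starts with $e_\omega(v)=\rho w$ and $e_\omega(i)=e_\omega(0)=0$. Hence the $N$ drivers in any one stage have a common value of $\xi^s_\omega$, and this value is at least $\beta\rho$ times their weight.

**Verification of (C2).** In a boosting stage, $|y(j)|\le1/3$ off the pair, so (C2) holds.

Now consider the driven stage $i'$ of round $t$. Let $\Xi^2$ be the sum of $(\xi_\omega^s)^2$ over its drivers, and fix a column $j\ne i',0$. The pairs in $\mathcal P_{i'}$ are disjoint, so at most one driver has $y(j)\neq0$. The drivers therefore contribute at most $\beta^2\Xi^2/N=\Xi^2/16$ to $\|y_s(j)\circ\xi^s\|^2$. The same estimate proves (C2) for the last stage.

A follower of weight $w$ with $i_h=i'$ has $h\le i'$. Hence

$$|y(j)\,\xi_\omega^s|\le(1+2\mu_h)\,2D_hw\le12\cdot2^{h-Q}w\le96\cdot2^{i'-q}w .$$

All followers together thus contribute at most

$$\tfrac43\cdot96^2\,Nw_{t,i'}^2=12288\,Nw_{t,i'}^2 .$$

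On the other hand, (21) gives

$$\frac{\Xi^2}{16}\ge\frac{N(\beta\rho\,w_{t-1,i'})^2}{16}\ge13225\,Nw_{t,i'}^2 .$$

So the total is at most $\Xi^2/8\le\|\xi^s\|^2/8$, which is (C2).

**The amplification.** Since $G<2^Q$, we have $D_0\Lambda^G\le1/\Lambda\le\rho$. Using $\Lambda^2\ge10$,

$$\|e^0\|^2\le\tfrac83N\Big(\rho^2+D_0^2\sum_{t=1}^G\Lambda^{2t}\Big)\le6N\rho^2 .$$

The last stage therefore satisfies

$$\|\xi^S\|\ge\sqrt N\beta\rho\,\Lambda^G\ge\frac\beta{\sqrt6}\,l^{G/4}\|e^0\|,\qquad\text{with }\beta^2\ge\tfrac12.\tag{22}$$

**Completion of the proof.** Each $\tilde A_\omega$ has at most $1+Q+41+1<r$ nonzero rows. Discard the zero rows, and order the others so that the first row is the one from stage $S$ if $\omega\in\Omega_S$, and is $\mathbf 1^T$ otherwise. Order the entries of $B_\omega$ in the same way. Pad with zeros to $r$ rows, and then make the last entry of $B_\omega$ nonzero. The system is now inconsistent, while the selected indices and the norms $\|\mathscr Z^k-\mathscr Z_*\|$ are unchanged. Also $0<\|\mathscr X_*\|\le(1+O(\varepsilon))\|e^0\|$.

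Take $k$ from Lemma 3, with $\varepsilon$ small. The first horizontal slice of $\mathscr Z^k-\mathscr Z_*$, restricted to $\Omega_S$, has norm $\varepsilon^{S/2}(\frac12\|\xi^S\|+o(1))$. Hence

$$\sqrt k\,\|\mathscr Z^k-\mathscr Z_*\|\ge\tfrac14\|\xi^S\|,$$

and (22) gives (5).

The first horizontal slice of $\mathscr A$ carries a fraction at least $1-N/n-o(1)>1/2$ of $\|\mathscr A\|^2$. So with probability at least $1/2$, the row block that produces $\mathscr X^k$ contains the index $1$. The equations of that block are consistent, because $\mathscr B-\mathscr Z^k$ lies in the range of $\mathscr A$. Therefore

$$\mathscr A_{1::}(\mathscr X_*-\mathscr X^k)=(\mathscr Z^k-\mathscr Z_*)_{1::}.$$

For $\omega\in\Omega_S$, the first row of $A_\omega$ has norm at most $\varepsilon^{S/2}\sqrt{2+\beta^2}$. By (22),

$$\|\mathscr X^k-\mathscr X_*\|\ge\frac{\frac12\|\xi^S\|-o(1)}{\sqrt{2+\beta^2}}\ge\Big(\frac1{2\sqrt{30}}-o(1)\Big)\,l^{G/4}\|\mathscr X_*\|.$$

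This proves (6). ∎

## References

1. Huang, G.X., Zhong, S.Y.: Tensor randomized extended Kaczmarz methods for large inconsistent tensor linear equations with t-product. Numer. Algorithms **96**, 1755–1778 (2024)
2. Kilmer, M.E., Martin, C.D.: Factorization strategies for third-order tensors. Linear Algebra Appl. **435**, 641–658 (2011)
3. Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. **15**, 262–278 (2009)
4. Zouzias, A., Freris, N.M.: Randomized extended Kaczmarz for solving least squares. SIAM J. Matrix Anal. Appl. **34**, 773–793 (2013)
5. Dumitrescu, B.: On the relation between the randomized extended Kaczmarz algorithm and coordinate descent. arXiv:1405.6920
6. Ma, A., Molitor, D.: Randomized Kaczmarz for tensor linear systems. BIT **62**, 171–194 (2022)
7. Liu, Y., Jiang, X.L., Gu, C.Q.: On maximum residual block and two-step Gauss–Seidel algorithms for linear least-squares problems. Calcolo **58** (2021)
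8. Castillo, A., Haddock, J., Hartsock, I., et al.: Randomized Kaczmarz methods for t-product tensor linear systems with factorized operators. arXiv:2412.10583
9. Mabiala, J., Tondji, L.: A tensor greedy double-block extended Kaczmarz method for inconsistent tensor linear systems under the t-product. arXiv:2608.21705
10. Nesterov, Yu.: Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim. **22**, 341–362 (2012)
11. Reich, S., Zalas, R.: Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843
12. DeVore, R.A., Temlyakov, V.N.: Some remarks on greedy algorithms. Adv. Comput. Math. **5**, 173–187 (1996)
13. Sil'nichenko, A.V.: Rate of convergence of greedy algorithms. Math. Notes **76**, 582–586 (2004)
14. Klusowski, J.M., Siegel, J.W.: Sharp convergence rates for matching pursuit. arXiv:2307.07679
15. Borodin, P.A., Kopecká, E.: Alternating projections, remotest projections, and greedy approximation. arXiv:1911.06176
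16. Livshitz, E.D., Temlyakov, V.N.: Two lower estimates in greedy approximation. Constr. Approx. **19**, 509–523 (2003)
17. Kopecká, E., Paszkiewicz, A.: Strange products of projections. arXiv:1508.05029
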